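# Independent Copies Force Ranks: A Representation Theorem for Iterated Epistemic Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spohn's ranking functions are usually presented as one possible implementation of forgetting in abstract epistemic states. We give qualitative conditions that force this implementation. Consider a contraction operator on states over finite signatures that satisfies the AGM postulates, preserves the plausibility order among the models and among the countermodels of the forgotten formula, and changes no conditional belief when that formula is not believed. A *twin* of a state is a state over two copies of its signature that treats the copies alike and forgets in each of them independently, as the original state does. We prove that if a state starts a chain of ten successive twins, then one ranking function under minimal c-contraction reproduces its beliefs after every sequence of contractions. Conversely, every ranking function starts an infinite such chain. The number ten does not depend on the signature, and no Archimedean, solvability or cancellation axiom is assumed. In contrast, no set of postulates that look only a bounded number of steps ahead of a single state characterizes these behaviours. Finally, ranking functions on $n$ worlds have $2^{\Theta(n^3)}$ different behaviours under iterated minimal c-contraction.

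**Highlights**

- A qualitative characterization of iterated minimal c-contraction over finite signatures;
- Ten doublings of the language suffice, whatever its size;
- Postulates of bounded depth on single states do not suffice;
- The optimal encoding of a ranking function's contraction behaviour on $n$ worlds has $\Theta(n^3)$ bits.

## 1. Introduction

An agent that forgets repeatedly needs more than a set of beliefs, because each act of forgetting must also settle how later ones will proceed. Beierle, Hahn, Howey, Kern-Isberner and Sauerwald [2] therefore study forgetting on epistemic states. They collect postulates from AGM theory [1] and answer set programming [8], instantiate their framework by Spohn's ranking functions [26], and evaluate seven operators. Of these, only minimal c-contraction satisfies all AGM postulates. It violates Weakening (W), Belief Persistence (BP) and Equivalence (E). The last failure means that its results depend on numerical information that conditional beliefs do not show.

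This raises the question of how much the instantiation adds to the framework. Are ranks and their subtraction a modelling choice, or do they follow from qualitative demands on forgetting? The closest answer is due to Hild and Spohn [11]. They recover ranks from laws of iterated contraction by difference measurement, which requires richness and Archimedean conditions on the state. A state over a finite signature need not be rich in this sense.

We give an answer that covers all finite signatures. Besides three familiar postulates on single steps, it uses one principle about signatures: an agent can hold the same attitude towards two unrelated subjects, and forgetting about one of them then does not interfere with the other. We call such a doubled state a *twin*. Our results are as follows.

- Under the three postulates, a state that starts a chain of ten twins behaves exactly like a ranking function under minimal c-contraction. Every ranking function starts such a chain (Theorem 4.1).
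- If every state has a twin, then other operators that preserve the same orders and respect twins also shift ranks uniformly. Moreover, (E) then fails unless all beliefs are tautologies (Section 5).
- No set of postulates of bounded depth on single states can replace twins (Theorem 6.1).
- Ranking functions on $n$ worlds have $2^{\Theta(n^3)}$ contraction behaviours, and some of them require ranks as large as $2^{\Omega(n^2)}$ (Theorem 7.1).

The main difficulty is to keep the number of twins constant. A failure of additivity may show up only in long sums, while a fixed number of copies can compare only short ones. We use contraction itself to compute long sums inside a state with a fixed number of copies.

Section 2 fixes notation and Section 3 presents the postulates. Section 4 proves the representation theorem, and Section 5 draws consequences. Sections 6 and 7 treat bounded depth and the number of behaviours. Section 8 discusses related work, and Section 9 concludes.

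## 2. Basics on Epistemic States and Ranking Functions

A signature is a finite non-empty set of atoms. We write $\Omega$ for its set of worlds and $n=|\Omega|\ge2$. The worlds over a disjoint union of signatures are identified with tuples.

An epistemic state $\Psi$ is an abstract object with a signature. Its conditional beliefs are given by a total preorder $\le_\Psi$ on $\Omega$, with ties written $\approx$. The set $Z(\Psi)$ of minimal worlds is the set of models of $\mathrm{Bel}(\Psi)$. We write $\Psi\cong\Phi$ if the two preorders coincide. A state may carry any amount of further information.

A forgetting operator maps $\Psi$ and a contingent formula $A$ to a state $\Psi^\circ_A$ over the same signature. We assume that it depends only on the models of $A$. With $S=\mathrm{Mod}(\neg A)$, we write $\Psi\cdot S$ for $\Psi^\circ_A$ and say that we *contract* $S$. We put $\Psi\cdot\Omega=\Psi$. The set $S$ is *vacuous* for $\Psi$ if it meets $Z(\Psi)$, that is, if $A$ is not believed.

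A *history* $\alpha$ is a finite sequence of non-empty sets of worlds, and $\Psi\alpha$ is the result of contracting them in turn. The *behaviour* of $\Psi$ is the map $\alpha\mapsto Z(\Psi\alpha)$.

A *ranking function*, or OCF, is a map $\kappa:\Omega\to\mathbb N$ that takes the value $0$. It orders worlds by rank, and $\kappa(S)=\min_{w\in S}\kappa(w)$. *Minimal c-contraction* [2] is given by

$$(\kappa\cdot S)(w)=\begin{cases}\kappa(w)-\kappa(S)&\text{if }w\in S,\\ \kappa(w)&\text{otherwise.}\end{cases}\tag{1}$$

We say that $\kappa$ *induces* $\Psi$ if $Z(\kappa\alpha)=Z(\Psi\alpha)$ for all histories $\alpha$.

We use two standard facts. By Helly's theorem, a finite family of convex sets in $\mathbb R^d$ with empty intersection has at most $d+1$ members with empty intersection. By Motzkin's transposition theorem [23], if a finite system of inequalities $v_j\cdot y\ge0$, some of them strict, has no solution, then $\sum_j\lambda_jv_j=0$ for some $\lambda\ge0$ that is positive at a strict inequality.

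## 3. Postulates for Iterated Forgetting

### 3.1. Postulates for Single Steps

**(AGM)** $Z(\Psi\cdot S)=Z(\Psi)\cup\min(S,\le_\Psi)$.

*Explanation:* The seven AGM contraction postulates for epistemic states hold exactly if preorders with this property exist [15]. Thus, given those postulates, assuming preorders costs nothing.

**(DP)** If $v,w$ are both in $S$ or both outside $S$, then $v\le_\Psi w$ iff $v\le_{\Psi\cdot S}w$.

*Explanation:* These are the contraction versions of the first two Darwiche–Pearl postulates [5, 7, 15, 22]. They impose (W) and its converse on conditionals whose antecedent entails $A$ or $\neg A$.

**(Vac)** If $S$ is vacuous for $\Psi$, then $\Psi\cdot S\cong\Psi$.

*Explanation:* Forgetting what is not believed changes no conditional belief.

A *contraction space* is a collection of states, possibly over different signatures, that is closed under a forgetting operator satisfying these three postulates. The OCFs with (1) form one. By (AGM), the set $Z$ only grows along a history, so at most $n-1$ steps are non-vacuous. Also,

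$$v\le_\Psi w\quad\text{iff}\quad v\in Z(\Psi\cdot\{v,w\}).\tag{2}$$

Hence, if $\kappa$ induces $\Psi$, then $\kappa\alpha\cong\Psi\alpha$ for all $\alpha$.

**Example 3.1.** Natural contraction on total preorders moves $\min(S,\le)$ into the lowest layer and changes nothing else. It satisfies all three postulates. If $z<d<v\approx v'$, then contracting $\{d,v\}$ leaves $v$ and $v'$ tied. No OCF behaves in this way.

### 3.2. Combinations and Twins

On $\Omega_1\times\dots\times\Omega_k$, to contract $S\subseteq\Omega_i$ *in coordinate $i$* is to contract $\{u:u_i\in S\}$. This forgets a formula of the $i$-th sublanguage. A history $\gamma$ of such steps is *local*, and $\gamma^i$ denotes the sequence of sets that it contracts in coordinate $i$.

**Definition 3.2.** A state $\Xi$ is a *combination* of $\Psi_1,\dots,\Psi_k$ if, for every local history $\gamma$,

$$Z(\Xi\gamma)=Z(\Psi_1\gamma^1)\times\dots\times Z(\Psi_k\gamma^k).\tag{3}$$

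A *twin* of $\Psi$ is a combination $\Theta$ of $\Psi$ with itself such that $(v,w)\approx_\Theta(w,v)$ for all $v,w$.

**(Twin)** Every state has a twin in the space.

*Explanation:* Condition (3) speaks only about beliefs. In particular, it demands (BP) for the two sublanguages of the twin. We assume no operation that combines states and no uniqueness of twins. Symmetry is demanded only before any forgetting has taken place.

For an OCF $\kappa$, the function $(\kappa\oplus\kappa)(v,w)=\kappa(v)+\kappa(w)$ is a twin, since a local contraction acts on one summand by (1).

Two facts follow directly from (3). If $\gamma$ is local, then $\Xi\gamma$ is a combination of the states $\Psi_i\gamma^i$. And a combination of combinations is a combination of all their components.

**Lemma 3.3.** *Let $\Xi$ be a combination of $\Psi_1,\dots,\Psi_k$ in a contraction space.*

*(a) If $u,u'$ differ only in coordinate $i$, then $u\le_\Xi u'$ iff $u_i\le_{\Psi_i}u'_i$.*

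*(b) If $u_i=u'_i$, then replacing this common entry by another one does not change the comparison of $u$ and $u'$.*

*Proof.* (a) Contract $\{u_j\}$ in each coordinate $j\ne i$, and then $\{u_i,u_i'\}$ in coordinate $i$. By (DP), the comparison of $u$ and $u'$ is preserved. By (2) and (3), in the end $u\in Z$ iff $u_i\le_{\Psi_i}u_i'$, and symmetrically for $u'$. So at least one of them lies in $Z$, and $u\le u'$ iff $u\in Z$.

(b) Let $a$ be the old entry and $b$ the new one. Contract $\{a\}$ and then $\{b\}$ in coordinate $i$. By (DP), both comparisons are preserved. Now $a$ and $b$ are tied in the $i$-th component, so by (a) each old tuple is tied with the corresponding new one. ∎

## 4. Representing Epistemic States by Ranking Functions

**Theorem 4.1 (Representation Theorem).** *Let $\Psi$ be a state in a contraction space.*

*(a) If the space contains states $\Psi=\Theta_0,\Theta_1,\dots,\Theta_{10}$ such that each $\Theta_{j+1}$ is a twin of $\Theta_j$, then some OCF induces $\Psi$. In particular, under (Twin) every state is induced by an OCF.*

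*(b) If some OCF induces $\Psi$, then $\Psi$ starts an infinite chain of twins once the OCFs are added to the space.*

For (b), let $\kappa$ induce $\Psi$. Then $\kappa\oplus\kappa$ is a twin of $\Psi$, and we can keep doubling.

The rest of this section proves (a). The last two twins let us compare sums of four worlds of $\Theta_8$. The state $\Theta_8$ has enough worlds to hold a computation of length polynomial in $n$. We show that if no OCF induced $\Psi$, then such a computation would reach a contradiction.

### 4.1. Sums of Four Worlds

A *sum* is a multiset of worlds, written additively, and $0$ is the empty sum.

**Lemma 4.2.** *Let $\Phi$ have a twin that itself has a twin, and let $o\in Z(\Phi)$. For each history $h$ of $\Phi$ there is a total preorder $\preceq_h$ on sums of at most four worlds, with ties $\approx_h$, such that the following statements hold.*

- **(S1)** *$a\preceq_hb$ iff $a\le_{\Phi h}b$, and $o\approx_h0$.*
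- **(S2)** *If $P,Q$ have at most three terms, then $P\preceq_hQ$ iff $P+a\preceq_hQ+a$.*
- **(S3)** *If $R$ is vacuous for $\Phi h$, then $\preceq_{hR}$ equals $\preceq_h$. Otherwise they agree on sums of worlds outside $R$.*
- **(S4)** *Let $R$ be non-vacuous for $\Phi h$, and let $s,d\in R$ with $d\in Z(\Phi hR)$. If $s',d'\notin R$, $s\approx_hs'$ and $d\approx_hd'$, then $s+d'\approx_{hR}s'$.*

*Proof.* Let $\Xi$ be the second twin. Obtain $\Xi_h$ from $\Xi$ by contracting each set of $h$ in all four coordinates in turn. This is a combination of four copies of $\Phi h$. The *pattern* of a tuple records which of its entries lie in $R$. By (DP), two tuples with the same pattern compare in $\Xi_{hR}$ as they do in $\Xi_h$.

We show by induction on $h$ that every tuple is tied in $\Xi_h$ with all its permutations. In $\Xi$ we may exchange the two halves of a tuple. By Lemma 3.3(a) and the symmetry of the first twin, we may also exchange the entries within a half. Hence

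$$(o,b,c,o)\approx(c,o,o,b)\approx(o,c,b,o).$$

By Lemma 3.3(b), the middle entries of any tuple may be exchanged. These exchanges generate all permutations.

Now pass from $h$ to $hR$. If $R$ is vacuous, then so are the four local steps, and (Vac) preserves the order. Otherwise $o\notin R$. We consider an exchange of two entries. By Lemma 3.3(b), the remaining entries can be chosen freely, and we omit those not needed.

1. If $v,w$ are on the same side of $R$, then the tie $(v,w)\approx(w,v)$ persists, because the patterns agree.
2. Let $s\in R$, and let $d$ be minimal in $R$. Then $(s,d)\approx(d,s)$ by case 1. Since $d$ is now tied with $o$, Lemma 3.3(a) gives $(s,o)\approx(o,s)$.
3. Let $s\in R$ and $t\notin R$. Using a third coordinate, cases 1 and 2 give $(s,t,o)\approx(s,o,t)\approx(o,s,t)\approx(t,s,o)$.

This completes the induction. Define $\preceq_h$ by padding sums with $o$ and comparing them in $\Xi_h$. Then (S1) and (S2) follow from Lemma 3.3, and (S3) from (Vac) and the observation on patterns.

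For (S4), we have $(s,d')\approx(s',d)\approx(d,s')$ in $\Xi_h$. The first and last tuples have the same pattern, so they remain tied in $\Xi_{hR}$. There $d$ can be replaced by $o$. ∎

By (S2), we may add, cancel and substitute terms, provided that no sum has more than four terms. We do so without further mention.

### 4.2. Computing by Contraction

If $Z(\Psi)=\Omega$, then the zero OCF induces $\Psi$. So assume otherwise. Fix $z\in Z(\Psi)$ and a $\le_\Psi$-maximal world $t$.

Let $\Phi=\Theta_8$. Its set of worlds is $U\times U$ with $U=\Omega^{128}$. Put $\bar z=(z,\dots,z)\in U$, and apply Lemma 4.2 with $o=(\bar z,\bar z)$. We use two kinds of worlds:

- the *probes* $\hat w=((w,z,\dots,z),\bar z)$ for $w\in\Omega$;
- the *registers* $(\bar z,u)$ for $u\in U$.

By the symmetry of $\Theta_8$, the probe $\hat w$ is tied with $(\bar z,(w,z,\dots,z))$. Contract every singleton in each of the last 127 coordinates. This preserves these ties by (DP). In each of those coordinates all worlds are now tied. By Lemma 3.3(a), $\hat w$ is therefore tied with all $n^{127}$ registers $(\bar z,(w,c))$, where $c\in\Omega^{127}$.

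To *contract a set $R$ of registers* means to contract $U\times\{u:(\bar z,u)\in R\}$. This step is local for the twin $\Theta_8$ of $\Theta_7$. We use it only when no member of $R$ lies in $Z$. The contracted set is then non-vacuous, and it contains no probe and no further register. By (3), Lemma 3.3(a) and (AGM), the least members of $R$ enter $Z$.

Put $L=n^{40}$. To *store* a register means to exclude it from all later contracted sets and to reserve $2L$ *spare* registers tied with it. By (S3), comparisons between sums of stored registers, unused registers and probes never change, so we drop the index $h$.

For each $w$, store a register $\rho_w\approx\hat w$, and put $T=\rho_t$. Then $0\approx\rho_z\prec T$, and $\rho_w\preceq T$ for all $w$.

**Lemma 4.3.** *The following operation can be carried out $L$ times: given stored $a,b$ with $a+b\preceq T$, store a register $\pi(a,b)$ with $a+b+\pi(a,b)\approx T$.*

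*Proof.* Take a pile of $2L+3$ unused registers tied with $T$, and set one of them aside. If $a\succ0$, contract the rest of the pile together with a spare of $a$. This spare is least in the set. Apply (S4) with $d'=a$ and with the register set aside as $s'$. Every remaining member $s$ of the pile then satisfies $s+a\approx T$. If $a\approx0$, this holds without any contraction.

The remaining members are tied with one another, and $b\preceq s$ by cancellation. Repeat the procedure with $b$. This leaves $2L+1$ tied registers $c$ with $c+b+a\approx T$. Store one of them and keep the others as its spares.

Each operation uses at most two spares. In total we need $2L+1+L(2L+3)\le n^{127}$ registers tied with $T$. ∎

All stored registers are $\preceq T$. For stored $a,b$, at most three operations produce a stored $c$ in each of the following cases.

- **(Sum)** If $a+b\preceq T$, then $c\approx a+b$. Take $c=\pi(\pi(a,b),\rho_z)$.
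- **(Difference)** If $a\preceq b$, then $c+a\approx b$. Put $\bar b=\pi(b,\rho_z)$. Then $\bar b+a\preceq T$. Take $c=\pi(\bar b,a)$ and cancel $\bar b$ in $c+\bar b+a\approx\bar b+b$.
- **(Overflow)** If $T\preceq a+b$, then $c+T\approx a+b$. Here $\bar b\preceq a$, so (Difference) gives $c+\bar b\approx a$. Now add $b$.

### 4.3. Long Sums

**Lemma 4.4.** *Suppose that $N\le n^3$ stored registers have been obtained with at most $2n^3$ operations. Consider a system of true comparisons $P_j\succeq Q_j$ or $P_j\succ Q_j$ between sums of at most two of these registers. Read as linear inequalities with one real unknown per register, the system has a solution.*

*Proof.* **Step 1: Positions.** A *position* is a pair $(q,r)$ with $q\in\mathbb N$ and a stored register $r\prec T$. It stands for $qT+r$. Positions are compared lexicographically. For $i,i'\le2$ and $r,r'\prec T$ we have

$$r+iT\preceq r'+i'T\quad\text{iff}\quad(i,r)\le(i',r').\tag{4}$$

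For $i=i'$ this is cancellation. For $i<i'$ we have $r+iT\prec(i+1)T\preceq r'+i'T$.

To add a stored $y$ to $(q,r)$, use (Sum) if $r+y\prec T$, and (Overflow) otherwise. This yields $s\prec T$ and $\varepsilon\in\{0,1\}$ with $s+\varepsilon T\approx r+y$. The new position is $(q+\varepsilon,s)$. Addition has two properties.

*(i) Two successive additions commute up to a tie.* Adding $y$ and $y'$ to $(q,r)$, in either order, gives a position $(q+i,s)$ with $s+iT\approx r+y+y'$. By (4), this determines $i$, and it determines $s$ up to a tie.

*(ii) Adding the same $y$ to two positions preserves their comparison.* Let $(q,r)$ and $(q',r')$ become $(q+\varepsilon,s)$ and $(q'+\varepsilon',s')$, where $q\le q'$. If $q=q'$, use cancellation and (4). If $q'\ge q+2$, the claim is immediate. If $q'=q+1$, then $r+y\prec r'+y+T$, so (4) gives $(\varepsilon,s)<(\varepsilon'+1,s')$.

For a multiset $X$ of the $N$ registers, let $\sigma(X)$ be the position reached from $(0,\rho_z)$ by adding its members in a fixed order. By (4), $\sigma$ agrees with $\preceq$ on sums of at most two terms. Moreover,

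$$\sigma(X+D)\text{ and }\sigma(Y+D)\text{ compare as }\sigma(X)\text{ and }\sigma(Y)\text{ do,}\tag{5}$$

provided that the registers needed for the following argument can be produced. Append $D$ to the lists of $X$ and $Y$, and apply (ii). Then sort both lists by adjacent transpositions. By (i) and (ii), each transposition preserves the final position up to a tie.

If the lists have length at most $K$, with $K\ge2$, this argument involves at most $K^2$ lists. So one use of (5) costs at most $3K^3$ operations.

**Step 2: A certificate.** Suppose that the system has no solution. Regard $v_j=P_j-Q_j$ as a vector in $\mathbb Z^N$, so that $\|v_j\|_1\le4$. By Motzkin's theorem, there is $\lambda\ge0$ with $\sum\lambda_jv_j=0$ whose entries at strict comparisons add up to $1$.

Choose a basic solution of these $N+1$ equations. It has $M\le N+1$ non-zero entries. The columns of the system have norm at most $5$. By Cramer's rule and Hadamard's inequality, we can rescale the solution to integers $\lambda_j\le5^N<2^B$, where $B=3N$.

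**Step 3: Checking the certificate with short lists.** For $0\le b\le B$, put

$$c_b=\sum_j\lfloor\lambda_j/2^b\rfloor\,v_j .$$

Then $c_B=c_0=0$. Subtracting $\sum_j(\lambda_j/2^b)v_j=0$ shows that $\|c_b\|_1\le4M$. Write $c_b=X_b-Y_b$ with disjoint multisets $X_b,Y_b$. Let $J_b$ be the set of $j$ for which bit $b$ of $\lambda_j$ is $1$. Since $c_b=2c_{b+1}+\sum_{J_b}v_j$, we have the multiset identity

$$X_b+2Y_{b+1}+\sum_{J_b}Q_j\;=\;Y_b+2X_{b+1}+\sum_{J_b}P_j .$$

We show $\sigma(X_b)\ge\sigma(Y_b)$ by downward induction from $b=B$. On the right-hand side, replace each of the two copies of $X_{b+1}$ by $Y_{b+1}$, and each $P_j$ by $Q_j$. By (5), no replacement increases the position. Then cancel $2Y_{b+1}+\sum_{J_b}Q_j$, again by (5).

The result is strict if any comparison used was strict. Some $J_b$ contains a strict comparison, so the result is strict from that stage on. At $b=0$ we obtain $\sigma(0)>\sigma(0)$, a contradiction.

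It remains to count operations. We used (5) at most $B(M+3)\le n^{10}$ times, on lists of length at most $K=14M\le n^8$. This costs at most $3n^{34}$ operations, and $3n^{34}+2n^3\le L$. ∎

### 4.4. Proof of Theorem 4.1(a)

Take a variable $x_w$ for each $w\ne z$, and put $x_z=0$. We define linear forms $\ell_{\alpha,w}$ by recursion on histories of $\Psi$. For the empty history, the form is $x_w$. If $S$ is vacuous for $\Psi\alpha$, nothing changes. Otherwise fix $d=d(\alpha,S)\in\min(S,\le_{\Psi\alpha})$ and put

$$\ell_{\alpha S,w}=\ell_{\alpha,w}-\ell_{\alpha,d}\quad(w\in S),\qquad \ell_{\alpha S,w}=\ell_{\alpha,w}\quad(w\notin S).\tag{6}$$

Each non-vacuous step at most doubles the largest absolute coefficient, so all coefficients are bounded by $2^{n-1}$.

Let $\mathcal I$ consist of the inequalities $\ell_{\alpha,v}\le\ell_{\alpha,w}$ for $v\le_{\Psi\alpha}w$, taken strictly when $v<_{\Psi\alpha}w$. This is a finite homogeneous system. If it is solvable, it has an integer solution $\kappa$, which is an OCF because $z$ is minimal. Induction on $\alpha$ then shows that $(\kappa\alpha)(w)=\ell_{\alpha,w}(\kappa)$ and $\kappa\alpha\cong\Psi\alpha$. So $\kappa$ induces $\Psi$.

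Suppose that $\mathcal I$ is unsolvable. By Helly's theorem in $\mathbb R^{n-1}$, some subsystem $\mathcal I'$ of at most $n$ inequalities is unsolvable. For each of them, choose a history from which it arises.

For every prefix $\alpha$ of these histories we store registers $\rho_{\alpha,w}$, starting from $\rho_w$. At a non-vacuous step $S$ and for $w\in S$, we use (Difference) to obtain

$$\rho_{\alpha S,w}+\rho_{\alpha,d}\approx\rho_{\alpha,w}.\tag{7}$$

In all other cases we keep the previous register. The following claim shows inductively that (Difference) is applicable.

**Claim.** *Once the registers for $\alpha$ and its prefixes are stored, $\rho_{\alpha,v}\preceq\rho_{\alpha,w}$ iff $v\le_{\Psi\alpha}w$.*

Let $h$ be the history of $\Phi$ so far. It has acted only on the second half. Consider the continuation of $h$ that performs $\alpha$ in the very first coordinate. This continuation serves only to prove the claim, and the construction itself goes on from $h$.

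After a prefix $\beta$ of $\alpha$, two applications of Lemma 3.3(a) show that the probes are ordered as the worlds in $\Psi\beta$. By (3), $\hat w\in Z$ iff $w\in Z(\Psi\beta)$, and the next step is vacuous iff it is vacuous for $\Psi\beta$. A non-vacuous $S$ omits $z$, so the set contracted in $\Phi$ contains no register. By (S3), comparisons between sums of registers stay fixed.

We show that $\hat w\approx\rho_{\beta,w}$ holds after $\beta$. It holds initially. By (S3), it survives vacuous steps and steps $S$ with $w\notin S$. If $S$ is non-vacuous and $w\in S$, then (S4) and (7) give, after the step,

$$\hat w+\rho_{\beta,d}\approx\rho_{\beta,w}\approx\rho_{\beta S,w}+\rho_{\beta,d}.$$

Cancelling $\rho_{\beta,d}$ completes the induction and proves the claim.

There are at most $n+n^2(n-1)\le n^3$ registers $\rho_{\alpha,w}$, and they take at most $2n^3$ operations. Consider the ties (7), the tie $\rho_z\approx0$, and the comparisons of registers that correspond to $\mathcal I'$. Count each tie as two weak comparisons. All of these are true, the last ones by the claim.

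By Lemma 4.4 they have a real solution. Let $x_w$ be the value it gives to $\rho_w$. By (7), the value of $\rho_{\alpha,w}$ is $\ell_{\alpha,w}(x)$. Hence $x$ solves $\mathcal I'$, a contradiction. ∎

## 5. Consequences for C-Contractions and Equivalence

Throughout this section we work in a contraction space that satisfies (Twin). We first show that combinations are additive.

**Lemma 5.1.** *If an OCF $\mu$ induces a combination of $\Psi_1$ and $\Psi_2$, then $\mu(v,w)=\mu_1(v)+\mu_2(w)$ for OCFs $\mu_i$ that induce $\Psi_i$. For a twin, $\mu_1=\mu_2$.*

*Proof.* Choose $z_i\in Z(\Psi_i)$, and put $\mu_1(v)=\mu(v,z_2)$ and $\mu_2(w)=\mu(z_1,w)$. For $v=z_1$ the equation is trivial. For $v\ne z_1$, contract $\{v\}$ in the first coordinate. By Lemma 3.3(a), this subtracts $\mu_1(v)$ and leaves $(v,w)$ tied with $(z_1,w)$. So $\mu(v,w)-\mu_1(v)=\mu_2(w)$.

Local steps act on the summands separately, so $\mu_i$ induces $\Psi_i$ by (3). For a twin, take $z_1=z_2$ and use symmetry. ∎

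The c-contractions of [2], which include c-ignorations and c-revocations, shift the ranks of the models of $A$ by one constant and those of its countermodels by another. This form can now be derived.

**Corollary 5.2.** *Let $\bullet$ be a second signature-preserving operator on the space that satisfies (DP). Suppose that $\Psi$ has a twin $\Theta$ such that $\Theta\bullet(S\times\Omega)$ is a combination of $\Psi\bullet S$ and $\Psi$. Then there are OCFs $\kappa$ and $\kappa'$, inducing $\Psi$ and $\Psi\bullet S$, such that $\kappa'-\kappa$ is constant on $S$ and constant outside $S$.*

*Proof.* By Theorem 4.1 and Lemma 5.1, $\Theta\bullet(S\times\Omega)$ is induced by a function $\kappa'(v)+\kappa(w)$, where $\kappa'$ induces $\Psi\bullet S$ and $\kappa$ induces $\Psi$. If $v,w$ are on the same side of $S$, then (DP) preserves the tie between $(v,w)$ and $(w,v)$. Thus $\kappa'(v)+\kappa(w)=\kappa'(w)+\kappa(v)$. ∎

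If $A$ is not believed in $\Psi\bullet S$, then $\kappa'$ is a c-contraction of $\kappa$ by $A$. The choice of $\kappa$ may depend on $S$ and $\bullet$.

Postulate (E) of [2] says that $\Psi\cong\Phi$ implies $\Psi\cdot S\cong\Phi\cdot S$.

**Corollary 5.3.** *If some state has a non-tautological belief, then (E) fails. In particular, states cannot then be identified with their total preorders.*

*Proof.* Take a twin of a twin of such a state. By Theorem 4.1 and Lemma 5.1, it is induced by $\kappa\oplus\kappa\oplus\kappa\oplus\kappa$, where $\kappa$ takes some value $r>0$. So there are distinct worlds $a,a',b,c$ of ranks $r,r,3r,4r$. Contract all other worlds as singletons.

Contracting $\{a'\}$ now leaves $a,b,c$ with ranks $r,3r,4r$. Contracting $\{a',b\}$ instead leaves them with ranks $r,2r,4r$. These two states have the same preorder. After a further contraction of $\{a,c\}$, the worlds $b$ and $c$ are tied in the first state but not in the second. ∎

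## 6. Postulates of Bounded Depth

A postulate has *depth at most $D$* if it is imposed on every state $\Phi$, and its truth at $\Phi$ depends only on the preorders of the states $\Phi\alpha$ with $|\alpha|\le D$ and on the identities between these states. It may quantify over formulas in any way. The postulates of Section 3.1 have depth one. Laws that identify the results of two short histories, such as restricted forms of commutativity, also have bounded depth.

**Theorem 6.1.** *For every signature with $n\ge128$ worlds there is a contraction space over it with the following properties.*

*(a) For every state $\Phi$ there is an OCF $\kappa$ such that, for all histories $\alpha,\beta$ of length at most $n-7$, we have $\Phi\alpha\cong\kappa\alpha$, and $\Phi\alpha=\Phi\beta$ iff $\kappa\alpha=\kappa\beta$.*

*(b) Some state is not induced by any OCF.*

*Consequently, if a set of postulates with a common depth bound holds for the OCFs under (1), then it also holds in a contraction space that contains a state not induced by any OCF.*

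*Proof.* **The construction.** Name the worlds $z,y_1,y_2,y_3,a_1,\dots,a_k$, where $k=n-4$. Use the names other than $z$ also as variables, and put

$$F_1=\sum_ja_j-y_1-2y_2-3y_3,\qquad F_2=\sum_ja_j-4y_1-y_2-2y_3,\qquad F_3=\sum_ja_j-7y_1-y_3 .$$

Then $F_1+F_3=2F_2$. These forms span a plane $E$ over $\mathbb Q$, which contains $G=F_1-F_2=3y_1-y_2-y_3$.

No non-zero $0/1$ vector is a zero of all forms in $E$. Indeed, $G=0$ forces all $y_i=0$, and then $F_2=0$ forces all $a_j=0$. So for each non-empty $S$ with $z\notin S$, the forms in $E$ that vanish at the indicator vector $1_S$ lie in a line $\Lambda(S)$ of $E$.

All forms in $E$ vanish at $y_1=1$, $y_2=y_3=1.5$, $a_j=8.5/k$. Move this point slightly within the common zero set of $E$ to a point $\xi$ where no integer form outside $E$ vanishes. We can keep $y_i>0.9$ and $0<a_j<0.1$.

For an integer form $F\notin E$, let $\operatorname{sgn}F$ be the sign of $F(\xi)$. On $E$, put $\operatorname{sgn}0=0$ and define $\operatorname{sgn}$ by orienting each line, in such a way that

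$$\operatorname{sgn}F_1=\operatorname{sgn}F_3=1,\qquad\operatorname{sgn}F_2=-1.\tag{8}$$

Let $\mathcal F$ be the finite set of non-zero integer forms with coefficients bounded by $2^n$. For each line $\Lambda$ of $E$, choose a rational point $\xi^\Lambda$ near $\xi$ such that:

- no form in $\mathcal F$ vanishes at $\xi^\Lambda$;
- every $F\in\mathcal F$ that lies in $\Lambda$ or outside $E$ has sign $\operatorname{sgn}F$ there;
- $y_i>0.9$, $0<a_j<0.1$ and $|F_i|<0.1$ hold there.

With rank $0$ for $z$, each $\xi^\Lambda$ is an OCF up to scaling.

States will be tuples $(\ell_w)_w$ of forms. The initial state $\Psi$ has $\ell_z=0$ and $\ell_w=w$ otherwise. Put $v\le w$ iff $\operatorname{sgn}(\ell_w-\ell_v)\ge0$, and contract by (6). The space consists of the tuples reachable from $\Psi$. The next paragraphs show in particular that this is well defined.

**Statement (a).** Every non-zero form in $E$ involves at least three variables. So $\Psi$ is ordered like every $\xi^\Lambda$, and sets containing $z$ leave it unchanged.

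Let $z\notin S$. All forms in $\Psi\cdot S$ vanish at $1_S$, and so do all later forms. Hence a difference of such forms lies in $E$ only if it lies in $\Lambda(S)$. By induction, evaluation at $\xi^{\Lambda(S)}$ preserves the order and commutes with contraction on all tuples reachable from $\Psi\cdot S$. The coefficient bound after (6) shows that all non-zero differences belong to $\mathcal F$. So evaluation is also injective. This proves (a) for all states other than $\Psi$.

For $\Psi$ itself, note that after $j$ steps $\ell_w$ involves only $w$ and the at most $j$ worlds chosen as $d$. If $j\le n-7$, a difference $\ell_w-\ell_v$ involves fewer than $k$ variables. If it lies in $E$, it is therefore a multiple of $G$. So $\xi^{\mathbb QG}$ serves as $\kappa$. The three postulates have depth one, so they follow from (a).

**Statement (b).** Fix $i$ and write $F_i=\sum_ja_j-\sum_pm_py_p$. Then $m_i=1$ and $0\le m_p\le7$. Call a world *alive* if its rank is positive. Starting from $\xi^{\mathbb QF_i}$, form a history in two phases.

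1. While some $y_p$ with $p\ne i$ and $m_p>0$ is alive, contract it together with $m_p$ alive worlds $a_j$.
2. While $y_i$ and some $a_j$ are alive, contract $\{y_i,a_j\}$.

Every set $S$ used satisfies $F_i(1_S)=0$. So this history preserves the value of $F_i$ on every OCF.

In the first phase $y_i$ is untouched, so the ranks of the $a_j$ add up to more than $0.8$. At least eight of them are therefore alive, as required. Each step lowers the number of alive worlds, so both phases end. At the end, $F_i$ equals $\sum_ja_j-y_i$, and either $y_i$ or all $a_j$ have rank zero. Thus the final set $Z$ determines the sign of $F_i$.

The first set $S$ of this history has $\Lambda(S)=\mathbb QF_i$. Hence $\Psi$ reaches the same final set $Z$. Any OCF $\kappa$ that induces $\Psi$ must then give $F_i$ the sign $\operatorname{sgn}F_i$. This holds for $i=1,2,3$, so (8) contradicts $F_1+F_3=2F_2$.

For the final assertion, choose $n$ such that $n-7$ is at least the depth bound. ∎

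## 7. The Number of Contraction Behaviours

The total preorder of an OCF determines the beliefs after one contraction. Its class under linear equivalence [2, 14] determines them after any number of contractions. There are $2^{O(n\log n)}$ preorders, while there are infinitely many linear equivalence classes once $n\ge3$. We now determine how much information iterated forgetting uses.

**Theorem 7.1.** *The OCFs on $n$ worlds have $2^{\Theta(n^3)}$ behaviours under minimal c-contraction. The least $R$ such that ranks at most $R$ suffice for all of them is $2^{\Theta(n^2)}$.*

*Proof.* **Upper bounds.** By (6), the behaviour of $\kappa$ is determined by the signs at $\kappa$ of the integer forms with coefficients bounded by $2^n$. There are $H=2^{O(n^2)}$ such forms. An arrangement of $H$ hyperplanes in $\mathbb R^n$ has at most $(2H+1)^n=2^{O(n^3)}$ faces.

To find small ranks in a face, replace each strict inequality $F>0$ by $F\ge1$, take a basic solution and clear denominators. By Cramer's rule, its entries are at most $n!\,2^{n^2}$.

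**Lower bounds.** Let $m=\lfloor(n-2)/4\rfloor\ge1$ and $K=2^{m^2+1}$. Assign ranks as follows:

- level $0$ consists of one world $u_0$, of rank $4^mK$;
- for $1\le j\le m$, level $j$ consists of two worlds $u_j,u_j'$, of rank $4^{m-j}K$;
- for $1\le i\le m$, a world $b_i$ has rank $2^{m(i-1)}$.

Reserve $m$ further *marker* worlds, and give the remaining worlds rank $0$.

Choose sets $I_1,\dots,I_m\subseteq\{1,\dots,m\}$. First contract $\{b_i\}\cup\{u_j:j\in I_i\}$ for each $i$. The ranks of the $b_i$ add up to less than $K/2$, so $b_i$ is least in its set. Let $e_j$ be the total rank of level $j$ afterwards.

Next, for $j=m,\dots,1$, contract $u_j$ together with level $j-1$, and then $u_j'$ together with level $j-1$. The ranks on level $j$ are at most $4^{m-j}K$. Those on level $j-1$ start this stage above $4^{m-j+1}K-K/2$. So the world from level $j$ is least each time, and level $j-1$ stays positive.

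Let $s_j$ be the total amount subtracted from each world of level $j-1$ in stage $j$. Then $s_m=e_m$ and $s_j=e_j-2s_{j+1}$. The final rank of $u_0$ is therefore

$$4^mK-\sum_{j=1}^m(-2)^{j-1}e_j=\text{const}+\sum_{i=1}^m2^{m(i-1)}\sum_{j\in I_i}(-2)^{j-1}.$$

Each inner sum ranges over $2^m$ consecutive integers. So the final rank takes $2^{m^2}$ different positive values.

Give each marker one of these values. The markers are never contracted, and the value of a marker is identified by the history after which it ties with $u_0$. By (2), the $2^{m^3}$ assignments have different behaviours. Finally, $(R+1)^n\ge2^{m^3}$ gives $R=2^{\Omega(n^2)}$. ∎

## 8. Related Work and Discussion

The closest work is that of Hild and Spohn [11]. The idea that iterated contractions measure differences of ranks is theirs. Their laws include strong vacuity, order preservation, restricted commutativity and path independence. Under their structural conditions, they obtain ranks that are unique up to a factor.

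Theorem 4.1 assumes neither of the last two laws and applies to every finite signature. It gives no uniqueness, which Theorem 7.1 rules out in general. Twins are an existence assumption too, but by Theorem 4.1(b) they exclude no OCF. Theorem 6.1 shows that laws of bounded depth, such as theirs, are incomplete on finite signatures without some further assumption.

Condition (3) is modelled on syntax splitting, due to Parikh [20]. This notion was extended to iterated revision by Kern-Isberner and Brewka [13], and to iterated contraction by Haldimann, Kern-Isberner and Beierle [9]. There, splitting is a requirement on operators for a given kind of state. Likewise, Kern-Isberner's principle of conditional preservation [12], which underlies c-contractions, is formulated for values that can already be combined arithmetically. Here the arithmetic is a conclusion.

Sauerwald and Beierle [21] use OCFs to encode arbitrary AGM revision operators, without fixing the rule of change. Booth and Chandler [3] argue on other grounds that preorders cannot serve as epistemic states. Liberatore [17] compares the sizes of representations of preorders.

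For finite additive structures, Kraft, Pratt and Seidenberg [16] and Scott [24] use infinite schemes of cancellation axioms, obtained by linear duality. Scott and Suppes [25] show that finitely many universal axioms cannot characterize finite difference structures. Theorem 6.1 is in this tradition, with the added requirement that the postulates hold at every reachable state. Halpern [10] shows that Cox's derivation of probability [6] also meets an obstacle on a fixed finite domain.

Two ingredients of our proof have precedents elsewhere. Composing independent systems to obtain an additive scale is familiar from Lieb and Yngvason [18]. Counting overflows of a bounded addition goes back to Chang [4]; see also Luce and Marley [19].

## 9. Conclusions and Future Work

Under (AGM), (DP) and (Vac), ten successive twins force an abstract epistemic state to forget like a ranking function under minimal c-contraction. For contraction spaces with (Twin), the instantiation chosen in [2] therefore covers every possible contraction behaviour. Postulates of bounded depth on single states cannot achieve this, and encoding the behaviours of OCFs on $n$ worlds takes $\Theta(n^3)$ bits.

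We have not optimized the number ten, and the least sufficient number of twins remains open. It is also open whether a constant number of twins suffices for revision and revocation. These operations can raise ranks, so their histories do not reduce to a finite system of inequalities.
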